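# A short proof of Honda's limit theorems for errors-in-variables regression with dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda (2009) obtained the limit distributions of the local constant and local linear deconvolution estimators of a regression function. In his model the covariates and the regression errors are independent linear processes with short- or long-range dependence, and the measurement errors are i.i.d. and ordinary smooth. We give a short proof of his two main theorems under his assumptions. After conditioning on the latent processes, the argument reduces to Lindeberg's theorem for independent variables and a variance bound for an error-free kernel average. The proof also shows that the limits in his two long-memory regimes are point masses at zero. It extends the i.i.d. limit law to a wider range of bandwidths.

*Key words:* errors-in-variables, deconvolution, ordinary smooth case, linear processes, long-range dependence, Efron–Stein inequality

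## 1. Introduction

Suppose that we wish to estimate the regression function of $Y_j$ on $X_j$ but observe $X_j$ only through $W_j=X_j+U_j$. Two standard tools are the local constant estimator of Fan and Truong (1993) and the local linear estimator of Delaigle et al. (2009). Fan and Masry (1992) proved asymptotic normality of the former for mixing data. Honda (2009) treated both estimators for linear processes with short-range dependence (SRD) or long-range dependence (LRD). His main results, Theorems 1 and 2, concern ordinary smooth measurement errors, and they are the subject of this paper. We work with the discussion paper version, restated in section 3. We do not consider his separate variance calculation for supersmooth errors.

Honda's proof is the only one we know of. Like Wu and Mielniczuk (2002) and Kulik (2008), he conditions each summand on the past. This produces a martingale and a predictable part, both of which contain the deconvolution kernel. The first needs the martingale central limit theorem. The second needs a first-order expansion for unbounded functionals of a linear process, weighted estimates for a sequence of densities, and pointwise decay of the deconvolution kernel. The details are written out only for innovations with a smooth density.

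We condition instead on the whole of the latent processes. The conditional mean is then an ordinary kernel average, from which the deconvolution has disappeared. The remainder is a sum of conditionally independent variables, and Lindeberg's theorem applies to it. For the conditional mean an upper bound on the variance suffices. None of the four ingredients listed above is needed, and the innovations need not have a density.

The ideas have precedents. Van Es et al. (2003) used the same conditioning to bound the variance of a volatility density estimator under mixing. Comte et al. (2008) obtained a risk bound for density deconvolution whose dependence term does not involve the error distribution. Our variance bound smooths over finitely many innovations, as in Giraitis et al. (1996), and splits off a conditional expectation, as in Wu and Mielniczuk (2002). It then uses the inequality of Efron and Stein (1981). Our contribution is to combine these devices into one expansion that contains both of Honda's theorems.

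The expansion also affects the interpretation of those theorems. The limit variances in Honda's two LRD regimes contain a constant $\Delta_0$, which he does not evaluate and which equals zero. The statements are true, but they do not show that LRD dominates the estimation error. For completeness, we give a nondegenerate limit in a regime where the LRD of the regression errors does dominate.

Section 2 fixes the model. Section 3 states Honda's theorems and derives them from three propositions. Section 4 contains the supplementary limit theorem, which is not needed for section 3. The propositions are proved in section 5, and three elementary lemmas in section 6.

Throughout, $C$ denotes a constant that does not depend on $n$, and $\iota=\sqrt{-1}$.

## 2. Estimators and data generating process

The observations are $(Y_j,W_j)$, $j=1,\dots,n$, where

$$Y_j=m(X_j)+\sigma(X_j)\eta_j,\qquad W_j=X_j+U_j,$$

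$$\eta_j=\sum_{i\ge0}a_i\epsilon_{j-i},\qquad X_j=\sum_{i\ge0}b_i\xi_{j-i}.$$

Here $\{U_j\}$, $\{\epsilon_j\}$ and $\{\xi_j\}$ are mutually independent i.i.d. sequences, and the last two are centered with finite variance. The coefficients are square summable, $a_0=b_0=1$, and $\mathrm E\eta_1^2=1$.

Each of the two processes has either SRD or LRD. For $\{\eta_j\}$, SRD means that $\sum|a_i|<\infty$. LRD means that this sum diverges and

$$a_i=(i+1)^{-(1+\gamma_a)/2}l_a(i),\qquad 0<\gamma_a\le1,$$

where $l_a$ is slowly varying and, in particular, eventually of one sign. The definitions for $\{X_j\}$ are the same, with $b_i$, $\gamma_b$ and $l_b$. Put

$$s_X^2=\mathrm{Var}\Big(\frac1n\sum_{j=1}^nX_j\Big),\qquad s_\eta^2=\mathrm{Var}\Big(\frac1n\sum_{j=1}^n\eta_j\Big),\qquad s_n=s_X+s_\eta .$$

Let $K$ be a symmetric kernel with $\int K=1$. Write $K_k(v)=v^kK(v)$, $\mu_k=\int K_k$ and $\phi_K(t)=\int e^{\iota tv}K(v)\,dv$. Let $\phi_U$ and $\phi_\xi$ be the characteristic functions of $U_1$ and $\xi_1$. The bandwidth is $h=c_1n^{-\alpha}$ with $0<\alpha<1$, and the deconvolution kernels are the real functions

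$$K_{U,k}(v)=\frac1{2\pi\iota^k}\int e^{-\iota tv}\frac{\phi_K^{(k)}(t)}{\phi_U(-t/h)}\,dt,\qquad k=0,1,2.$$

Fix a point $x_0$. For a sequence $Z=\{Z_j\}$ define

$$A_k(Z)=\frac1{nh}\sum_{j=1}^nZ_jK_{U,k}\Big(\frac{W_j-x_0}h\Big),\qquad B_k(Z)=\frac1{nh}\sum_{j=1}^nZ_jK_k\Big(\frac{X_j-x_0}h\Big).$$

The local linear estimator $\hat m_l(x_0)$ is the first coordinate of $\hat S_n^{-1}\hat T_n$, where

$$\hat S_n=\begin{pmatrix}A_0(1)&A_1(1)\\A_1(1)&A_2(1)\end{pmatrix},\qquad \hat T_n=\begin{pmatrix}A_0(Y)\\A_1(Y)\end{pmatrix}.$$

The local constant estimator $\hat m_c(x_0)$ is given by the same formula with the scalars $\hat S_n=A_0(1)$ and $\hat T_n=A_0(Y)$. We write $\hat m$ for either estimator.

## 3. Ordinary smooth case

The assumptions and their names are Honda's.

**Assumption CU.** The function $\phi_U$ has no zeros and is twice continuously differentiable. For some $\beta>1$, the limits of $|t|^{\beta+k}\phi_U^{(k)}(t)$ as $t\to\pm\infty$ exist and are finite for $k=0,1,2$. They are nonzero for $k=0$.

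**Assumption CK.** For $0\le k\le4$, the derivative $\phi_K^{(k)}$ is continuous and bounded, and $\int|t|^\beta|\phi_K^{(k)}(t)|\,dt<\infty$.

**Assumption MK.** $\int|v|^3|K(v)|\,dv<\infty$.

**Assumption MM.**
(i) $|m(x)|+|\sigma(x)|\le C(1+|x|)^{\gamma_m}$ for some $0<\gamma_m\le3$.
(ii) The function $m$ is twice continuously differentiable, and the density $f_X$ of $X_1$ satisfies

$$\sup_v\sup_{|\theta|\le1}|m''(x_0+\theta v)f_X(x_0+v)|<\infty.$$

**Assumption X.** $\mathrm E|\xi_1|^{2\gamma_m+2}<\infty$, and $|\phi_\xi(t)|\le C(1+|t|)^{-\delta}$ for some $\delta>0$.

Two further conditions are tacit in Honda (2009). First, $f_X$ is positive and differentiable at $x_0$, since his formulas contain $1/f_X(x_0)$ and $f_X'(x_0)$. Second, $\mu_2\ne0$ for the local linear estimator, since he inverts $\mathrm{diag}(1,\mu_2)$. *These two conditions and the five assumptions are in force in every statement below.*

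By Assumption CU, $\phi_U$ is integrable, so $U_1$ has a bounded and uniformly continuous density $f_U$. Define

$$\Omega_{11}=\lim_{n\to\infty}h^{2\beta}\int K_{U,0}^2,\qquad \Delta_0=\lim_{n\to\infty}h^\beta\int K_{U,0}.$$

Lemma 1 in section 6 shows that both limits exist and that $\int K_{U,0}=1$ for every $h$. Thus $\Delta_0=0$. (Lemma B of Kulik (2008) gives the value one for the corresponding limit, but it is the integral without the factor $h^\beta$ that equals one.)

Put $\tau^2(x)=\mathrm E\{(Y_1-m(x_0))^2\mid X_1=x\}$ and

$$V=\Omega_{11}\,(f_U*(\tau^2f_X))(x_0)/f_X^2(x_0).$$

In the theorems, $\mathit{Bias}$ is a nonrandom sequence, defined in Proposition 1, such that

$$\mathit{Bias}=\begin{cases}h^2\mu_2\{m'(x_0)f_X'(x_0)/f_X(x_0)+m''(x_0)/2\}+o(h^2)&\text{for }\hat m_c,\\ h^2\mu_2m''(x_0)/2+o(h^2)&\text{for }\hat m_l.\end{cases}\tag{1}$$

We abbreviate $e_n=\hat m(x_0)-m(x_0)-\mathit{Bias}$.

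**Theorem 1 (Honda).** *If both processes have SRD and $\alpha(\beta+1/2)<1/2$, then*

$$h^\beta\sqrt{nh}\;e_n\xrightarrow{d}N(0,V).\tag{2}$$

For $0<\gamma<1$, let $D(\gamma)=\{(1-\gamma)(1-\gamma/2)\}^{-1}\int_0^\infty(x+x^2)^{-(1+\gamma)/2}dx$.

**Theorem 2 (Honda).** *Suppose that at least one of the processes has LRD.*

*(a) If $s_X/s_\eta\to0$, $(nh)^{1/2}n^{-\gamma_a/2}|l_a(n)|\to\infty$ and $2\alpha\beta<\gamma_a$, then*

$$\frac{h^\beta n^{\gamma_a/2}\,e_n}{\{l_a^2(n)D(\gamma_a)\mathrm E\epsilon_1^2\}^{1/2}}\xrightarrow{d}N\Big(0,\ \Delta_0^2\,\frac{(f_U*(\sigma f_X))^2(x_0)}{f_X^2(x_0)}\Big).$$

*(b) If $s_X/s_\eta\to\infty$, $(nh)^{1/2}n^{-\gamma_b/2}|l_b(n)|\to\infty$ and $2\alpha\beta<\gamma_b$, then*

$$\frac{h^\beta n^{\gamma_b/2}\,e_n}{\{l_b^2(n)D(\gamma_b)\mathrm E\xi_1^2\}^{1/2}}\xrightarrow{d}N\Big(0,\ \Delta_0^2\,\frac{(f_U*((m-m(x_0))f_X'))^2(x_0)}{f_X^2(x_0)}\Big).$$

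*(c) If $nh\max(s_X^2,s_\eta^2)\to0$ and $\alpha(\beta+1/2)<1/2$, then (2) holds.*

Both theorems follow from a single expansion, which does not distinguish between SRD and LRD. Put $r_n=h^{-\beta}(nh)^{-1/2}$. The condition $\alpha(\beta+1/2)<1/2$ says exactly that $r_n\to0$.

**Theorem 3.** *If $r_n\to0$, then*

$$e_n=r_nN_n+O_p(s_n),\qquad\text{where } N_n\xrightarrow{d}N(0,V).$$

In particular, (2) holds whenever $r_n\to0$ and $s_n=o(r_n)$. Suppose, for example, that both processes have LRD with constant $l_a,l_b$ and with $\gamma_a,\gamma_b<1$. Put $\gamma=\min(\gamma_a,\gamma_b)$. Then $s_n=o(r_n)$ as soon as $\gamma+\alpha(2\beta+1)>1$, whereas (c) requires $\gamma+\alpha>1$.

Let $\mathcal G$ be the $\sigma$-field generated by all the $\xi_j$ and $\epsilon_j$. By Lemma 1(i),

$$\mathrm E\{A_k(Z)\mid\mathcal G\}=B_k(Z)\tag{3}$$

for every integrable $\mathcal G$-measurable sequence $Z$. The three propositions below deal with the three terms of

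$$A_k=\mathrm EB_k+(A_k-B_k)+(B_k-\mathrm EB_k).$$

**Proposition 1.** *Let $S_n=\mathrm E\hat S_n$ and $T_n=\mathrm E\hat T_n$. For the local linear estimator,*

$$S_n\to f_X(x_0)\,\mathrm{diag}(1,\mu_2),\qquad \theta_n:=S_n^{-1}T_n\to(m(x_0),0)^T.$$

*For the local constant estimator the limits are $f_X(x_0)$ and $m(x_0)$. In both cases (1) holds, where $\mathit{Bias}$ is the first coordinate of $\theta_n$ minus $m(x_0)$.*

**Proposition 2.** *Let $Z_j=c+c'Y_j$ with constants $c,c'$, and let $k\le2$. Then*

$$r_n^{-1}\{A_k(Z)-B_k(Z)\}\xrightarrow{d}N\big(0,\ \omega_k\,\mathrm E\{Z_1^2f_U(x_0-X_1)\}\big),$$

*where $\omega_k=\lim h^{2\beta}\int K_{U,k}^2$.*

**Proposition 3.** *Let $g(x)=h^{-1}K_k((x-x_0)/h)M(x)$, where either $M=1$ and $k\le2$, or $M\in\{m,\sigma\}$ and $k\le1$. Then*

$$\mathrm{Var}\Big\{\frac1n\sum_{j=1}^ng(X_j)\Big\}\le C\Big(\frac1{nh}+s_X^2\Big),\qquad \mathrm E\Big\{\frac1n\sum_{j=1}^ng(X_j)\eta_j\Big\}^2\le C\Big(\frac1{nh}+s_\eta^2\Big).$$

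**Proof of Theorem 3.** Since $T_n=S_n\theta_n$, we have

$$\hat S_n^{-1}\hat T_n-\theta_n=\hat S_n^{-1}\{(\hat T_n-T_n)-(\hat S_n-S_n)\theta_n\}$$

whenever $\hat S_n$ is invertible. By Propositions 2 and 3, every entry of $\hat T_n-T_n$ and $\hat S_n-S_n$ is $O_p(r_n+s_n)$. This is $o_p(1)$, since $s_n\to0$ by Lemma 3. By Proposition 1, $\hat S_n$ is therefore invertible with probability tending to one. The first row of its inverse converges in probability to $(1/f_X(x_0),0)$, or to $1/f_X(x_0)$ in the scalar case.

Take first coordinates, use the limit of $\theta_n$, and put $Z_j=Y_j-m(x_0)$. We obtain

$$f_X(x_0)\,e_n=\{A_0(Z)-B_0(Z)\}+\{B_0(Z)-\mathrm EB_0(Z)\}+o_p(r_n+s_n).\tag{4}$$

Note that $\mathrm E\{Z_1^2f_U(x_0-X_1)\}=(f_U*(\tau^2f_X))(x_0)$. By Proposition 2, the first term on the right, divided by $r_nf_X(x_0)$, tends in distribution to $N(0,V)$. By Proposition 3, the second term is $O_p(h^\beta r_n+s_n)$. Absorbing the $o_p(r_n)$ terms into $r_nN_n$ gives the result. ∎

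**Proof of Theorems 1 and 2.** In Theorem 1 we have $s_n=O(n^{-1/2})$ by Lemma 3. In case (c) we have $s_n=o((nh)^{-1/2})$. In both cases $s_n=o(r_n)$, and (2) follows from Theorem 3.

In case (a), put $d_n=n^{-\gamma_a/2}|l_a(n)|$. The second hypothesis forces $\gamma_a<1$, so $s_\eta=O(d_n)$ by Lemma 3. The three hypotheses now give, in order,

$$s_n=O(d_n),\qquad h^\beta r_n=o(d_n),\qquad h^{-\beta}d_n\to0.$$

Hence $r_n\to0$, and Theorem 3 yields

$$h^\beta d_n^{-1}e_n=O_p(h^\beta r_n/d_n)+O_p(h^\beta)=o_p(1).$$

This is the assertion, because $\Delta_0=0$. Case (b) is identical, with $d_n=n^{-\gamma_b/2}|l_b(n)|$ and the roles of $s_X$ and $s_\eta$ exchanged. ∎

## 4. Case of dominant long-range dependence

The last display does not depend on the value of $\Delta_0$. It shows that the normalizations in (a) and (b) cannot give a nondegenerate limit. The next theorem gives the appropriate normalization when the regression errors dominate. It parallels the error-free theory, for which see Mielniczuk and Wu (2004).

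**Theorem 4.** *If $\sigma$ is continuous at $x_0$ and $r_n+s_X=o(s_\eta)$, then $e_n/s_\eta\xrightarrow{d}N(0,\sigma^2(x_0))$.*

**Proposition 4.** *Under the hypotheses of Theorem 4, with $g(x)=h^{-1}K((x-x_0)/h)\sigma(x)$,*

$$\frac1n\sum_{j=1}^ng(X_j)\eta_j=\sigma(x_0)f_X(x_0)\,\frac1n\sum_{j=1}^n\eta_j+o_p(s_\eta).$$

**Proof of Theorem 4.** The hypotheses imply $r_n\to0$ and $nhs_\eta^2\to\infty$. By (4) and Propositions 2–4,

$$e_n=\sigma(x_0)\,n^{-1}\sum_{j=1}^n\eta_j+o_p(s_\eta).$$

We now apply Theorem 18.6.5 of Ibragimov and Linnik (1971). It concerns linear processes with square summable coefficients and centered i.i.d. innovations of finite variance. It states that the standardized partial sums are asymptotically $N(0,1)$ whenever the variance of the partial sums tends to infinity. That variance is $n^2s_\eta^2$ here, and the result follows. ∎

## 5. Proofs of propositions

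Fix $\rho>0$ such that $|f_X(x_0+u)-f_X(x_0)|\le C|u|$ for $|u|\le\rho$.

**Proof of Proposition 1.** By (3), the entries of $S_n$ and $T_n$ are $S_{n,k}=\mathrm EB_k(1)$ and $T_{n,k}=\mathrm EB_k(Y)$. Lemma 1(i) gives $|K_k(v)|\le C|v|^{k-4}$, so

$$S_{n,k}=\int_{|v|\le\rho/h}K_k(v)f_X(x_0+hv)\,dv+O(h^{3-k}),\qquad k\le2.$$

For $k=1$ we may subtract $f_X(x_0)$ from $f_X(x_0+hv)$, because $K_1$ is odd. Dominated convergence then gives

$$S_{n,k}\to\mu_kf_X(x_0),\qquad S_{n,1}/h\to\mu_2f_X'(x_0).$$

By Taylor's formula, for $k=0,1$,

$$T_{n,k}=m(x_0)S_{n,k}+hm'(x_0)S_{n,k+1}+h^2Q_{n,k},$$

$$Q_{n,k}=\int\!\!\int_0^1(1-\theta)K_{k+2}(v)\,m''(x_0+\theta hv)f_X(x_0+hv)\,d\theta\,dv.$$

Assumptions MK and MM(ii) allow dominated convergence, so $Q_{n,k}\to\mu_{k+2}m''(x_0)f_X(x_0)/2$. For the local constant and local linear estimators respectively,

$$\theta_n=m(x_0)+\frac{hm'(x_0)S_{n,1}+h^2Q_{n,0}}{S_{n,0}},\qquad \theta_n=\binom{m(x_0)}{hm'(x_0)}+h^2S_n^{-1}\binom{Q_{n,0}}{Q_{n,1}}.$$

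Inserting the limits above proves all the assertions. ∎

**Proof of Proposition 2.** The sequence $(X_j,Z_j)$ is stationary and ergodic, being a fixed function of the shifts of an i.i.d. sequence. With $\kappa=2\gamma_m+2$, the Marcinkiewicz–Zygmund inequality gives $\mathrm E|X_1|^\kappa\le C(\sum b_i^2)^{\kappa/2}\mathrm E|\xi_1|^\kappa<\infty$. Hence $\mathrm EZ_1^2<\infty$.

By Lemma 1(ii), the functions $L_h=h^\beta K_{U,k}$ are uniformly bounded and converge in $L^2$ to a function $L$, and $\int L^2=\omega_k$. The variable in the proposition is $\sum_{j=1}^n\zeta_j$, where

$$\zeta_j=\frac{Z_j}{\sqrt{nh}}\Big\{L_h\Big(\frac{W_j-x_0}h\Big)-h^\beta K_k\Big(\frac{X_j-x_0}h\Big)\Big\}.$$

Given $\mathcal G$, the $\zeta_j$ are independent and centered. Their conditional variances are $n^{-1}Z_j^2q_h(X_j)$, with

$$q_h(x)=\int L_h^2(v)f_U(x_0-x+hv)\,dv-h^{2\beta-1}K_k^2\Big(\frac{x-x_0}h\Big).$$

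Now $L_h^2\to L^2$ in $L^1$, the density $f_U$ is bounded and uniformly continuous, $K_k$ is bounded, and $2\beta>1$. Therefore $q_h(x)\to\omega_kf_U(x_0-x)$ uniformly in $x$. By the ergodic theorem,

$$\sum_{j=1}^n\mathrm E(\zeta_j^2\mid\mathcal G)\to\omega_k\,\mathrm E\{Z_1^2f_U(x_0-X_1)\}\quad\text{a.s.}$$

Next, $|\zeta_j|\le C|Z_j|/\sqrt{nh}$ and $nh\to\infty$. So for any $\varepsilon>0$, any integer $J$ and all large $n$,

$$\sum_{j=1}^n\mathrm E\{\zeta_j^2I(|\zeta_j|>\varepsilon)\mid\mathcal G\}\le\frac Cn\sum_{j=1}^nZ_j^2I(|Z_j|>J).$$

The right side converges a.s. to $C\,\mathrm E\{Z_1^2I(|Z_1|>J)\}$, which tends to zero as $J\to\infty$.

Thus Lindeberg's theorem applies for almost every realization of the latent processes. The limit law does not depend on the realization. Taking expectations of the conditional characteristic functions completes the proof. ∎

**Proof of Proposition 3.** Put $v=(x-x_0)/h$. We have $|K(v)|\le C(1+|v|)^{-4}$ and $|m(x)|+|\sigma(x)|\le C(1+|hv|^3)$. For all the stated choices of $M$ and $k$, it follows that

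$$|g(x)|\le C\Big\{1+\frac h{h^2+(x-x_0)^2}\Big\}.\tag{5}$$

The fraction has integral $\pi$, never exceeds $1/h$, and is $O(h)$ for $|x-x_0|>\rho$. Since $f_X$ is bounded for $|x-x_0|\le\rho$, we get $\mathrm E|g(X_1)|\le C$ and $\mathrm Eg^2(X_1)\le C/h$.

Let $\mathcal F_j=\sigma(\xi_i:i\le j)$. We claim that, for some fixed integer $\nu\ge1$,

$$\mathrm E\{g(X_j)\mid\mathcal F_{j-\nu}\}=G(R_j),\qquad R_j=\sum_{i\ge\nu}b_i\xi_{j-i},$$

where $G$ is bounded and Lipschitz, uniformly in $n$. If only finitely many $b_i$ are nonzero, choose $\nu$ so that $R_j=0$ and let $G$ be the constant $\mathrm Eg(X_1)$. Otherwise take $\nu$ and the density $p$ from Lemma 2, and let $G(y)=\int g(x)p(x-y)\,dx$. For $q=p$ and $q=p'$, inequality (5) gives

$$\sup_y\int|g(x)q(x-y)|\,dx\le C(\|q\|_1+\pi\|q\|_\infty).$$

These two bounds control $G$ and its Lipschitz constant, which proves the claim.

Write $g(X_j)=H_j+G(R_j)$. The variable $H_j$ is $\mathcal F_j$-measurable, $\mathrm E(H_j\mid\mathcal F_{j-\nu})=0$, and $\mathrm EH_j^2\le C/h$. Hence $\mathrm EH_iH_j=0$ for $|i-j|\ge\nu$. As $\{\eta_j\}$ is independent of $\{\xi_j\}$,

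$$\mathrm E\Big(\frac1n\sum_{j=1}^nH_j\Big)^2+\mathrm E\Big(\frac1n\sum_{j=1}^nH_j\eta_j\Big)^2\le\frac C{nh}.\tag{6}$$

Define $s_X^+$ and $s_\eta^+$ in the same way as $s_X$ and $s_\eta$, but with coefficients $|b_i|$ and $|a_i|$. Since $G$ is bounded,

$$\mathrm E\Big\{\frac1n\sum_{j=1}^nG(R_j)\eta_j\Big\}^2\le\frac C{n^2}\sum_{i,j=1}^n|\mathrm E\eta_i\eta_j|\le C(s_\eta^+)^2.\tag{7}$$

For the remaining term we use the Efron–Stein inequality in the form of Steele (1986). Let $F$ be a square integrable function of finitely many i.i.d. variables, and let $F^{(i)}$ be obtained by replacing the $i$th variable with an independent copy. Then $\mathrm{Var}\,F\le\frac12\sum_i\mathrm E(F-F^{(i)})^2$.

Take $F=n^{-1}\sum_jG(R_j)$ and set $b_i=0$ for $i<0$. Replacing $\xi_i$ with $\xi_i'$ changes $F$ by at most $Cn^{-1}|\xi_i-\xi_i'|\sum_{j=1}^n|b_{j-i}|$. Thus

$$\mathrm{Var}\,F\le\frac C{n^2}\,\mathrm E\xi_1^2\sum_{i\in\mathbb Z}\Big(\sum_{j=1}^n|b_{j-i}|\Big)^2=C(s_X^+)^2.\tag{8}$$

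To allow for infinitely many $\xi_i$, we first truncate the series $R_j$ and then pass to the limit in $L^2$, which is possible because $G$ is Lipschitz. The proposition follows from (6)–(8) and Lemma 3(i). ∎

**Proof of Proposition 4.** We keep the notation of the preceding proof. By (6), we may replace $g(X_j)$ with $G(R_j)$. Splitting at $|x-x_0|=\rho$, as in the proof of Proposition 1, shows that $\mathrm EG(R_1)=\mathrm Eg(X_1)\to\sigma(x_0)f_X(x_0)$.

Put $t_j=(\sum_{i\ge j}b_i^2)^{1/2}$. Deleting the terms with $i\ge j$ from $R_j$ makes it independent of $R_0$. Since $G$ is bounded and Lipschitz, it follows that $|\mathrm{Cov}(G(R_0),G(R_j))|\le Ct_j$. For every fixed $J$, therefore,

$$\mathrm E\Big[\frac1n\sum_{j=1}^n\{G(R_j)-\mathrm EG(R_j)\}\eta_j\Big]^2\le\frac{CJ}n+Ct_J(s_\eta^+)^2.$$

Since $ns_\eta^2\to\infty$ and $t_J\to0$, Lemma 3(i) shows that the left side is $o(s_\eta^2)$. ∎

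## 6. Technical lemmas

We use the following fact twice.

**Fact F.** If $\psi$ is integrable and continuously differentiable, and $\psi,\psi'\in L^2$, then its Fourier transform $\hat\psi$ is integrable.

Indeed, $(1+|v|)\hat\psi(v)$ is in $L^2$ by Plancherel's theorem, and the Cauchy–Schwarz inequality applies.

The identity in Lemma 1(i) is the property for which Delaigle et al. (2009) designed their kernels. The argument for (ii) goes back to Fan (1991).

**Lemma 1.** *Let $k\le2$.*

*(i) $|K(v)|\le C(1+|v|)^{-4}$ and $\mathrm EK_{U,k}(v+U_1/h)=K_k(v)$.*

*(ii) The functions $h^\beta K_{U,k}$ are uniformly bounded and converge in $L^2$.*

*(iii) For each $h$, the function $K_{U,0}$ is integrable and $\int K_{U,0}=1$.*

PROOF. (i) The functions $\phi_K,\dots,\phi_K^{(4)}$ are integrable. We take the continuous version of $K$. Fourier inversion and integration by parts give

$$K_i(v)=\frac1{2\pi\iota^i}\int e^{-\iota tv}\phi_K^{(i)}(t)\,dt,\qquad 0\le i\le4.$$

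So $K_0$ and $K_4$ are bounded. The identity follows from Fubini's theorem, since $\mathrm Ee^{-\iota tU_1/h}=\phi_U(-t/h)$.

(ii) Let $w_k(t)=(1+t^2)^{\beta/2}\phi_K^{(k)}(t)$. By Assumption CK, both $w_k$ and $w_k'$ are integrable. Hence $w_k$ is bounded and lies in $L^1\cap L^2$. Assumption CU gives $1/|\phi_U(t)|\le C(1+|t|)^\beta$. Consequently $h^\beta\phi_K^{(k)}(t)/\phi_U(-t/h)$ is dominated by $C|w_k(t)|$, and by the same assumption it converges for each $t\ne0$. It is therefore bounded in $L^1$ and convergent in $L^2$. Taking Fourier transforms proves (ii).

(iii) Fix $h$ and put $\psi(t)=\phi_K(t)/\phi_U(-t/h)$. The ratio $\phi_U'/\phi_U$ is bounded by Assumption CU. So $|\psi|+|\psi'|$ is at most a constant, depending on $h$, times $|w_0|+|w_1|$. By Fact F, $K_{U,0}$ is integrable. Fourier inversion at the origin gives $\int K_{U,0}=\psi(0)=1$. ∎

**Lemma 2.** *Suppose that infinitely many $b_i$ are nonzero. Then, for some $\nu$, the variable $\sum_{i<\nu}b_i\xi_{-i}$ has a continuously differentiable density $p$ such that $p$ and $p'$ are bounded and integrable.*

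PROOF. Choose $\nu$ so that at least $1+3/\delta$ of $b_0,\dots,b_{\nu-1}$ are nonzero. The characteristic function is $\phi(t)=\prod_{i<\nu}\phi_\xi(b_it)$. Since $\phi_\xi'$ is bounded, Assumption X and the product rule give $|\phi(t)|+|\phi'(t)|\le C(1+|t|)^{-3}$. By Fourier inversion, $p$ and $p'$ exist and are bounded and continuous. Fact F with $\psi(t)=t\phi(t)$ shows that $p'$ is integrable. ∎

**Lemma 3.** *The following statements hold, as do their analogues for $\{\eta_j\}$.*

*(i) $s_X^+\le s_X+Cn^{-1/2}$.*

*(ii) We always have $s_X\to0$. Under SRD, $s_X=O(n^{-1/2})$. Under LRD with $\gamma_b<1$, $s_X=O(n^{-\gamma_b/2}|l_b(n)|)$.*

PROOF. By the triangle inequality, the sample mean of a process $\sum_i\lambda_i\xi_{j-i}$ has standard deviation at most $Cn^{-1/2}\sum_i|\lambda_i|$. Under either SRD or LRD we can write $|b_i|=\pm b_i+\lambda_i$, with one fixed sign and $\sum|\lambda_i|<\infty$. This proves (i).

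Cutting the series for $X_j$ at lag $J$ gives

$$s_X\le Cn^{-1/2}\sum_{i<J}|b_i|+C\Big(\sum_{i\ge J}b_i^2\Big)^{1/2}.$$

Letting $n\to\infty$ and then $J\to\infty$ shows that $s_X\to0$. Under SRD, take $J=\infty$. Under LRD with $\gamma_b<1$, take $J=n$. Karamata's theorem gives $\sum_{i<n}|b_i|=O(n|b_n|)$ and $\sum_{i\ge n}b_i^2=O(nb_n^2)$. Hence $s_X=O(n^{1/2}|b_n|)$, which is the stated bound. ∎
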